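# The Price of Scalability: Labels, Training Cost and Depth in Semi-Supervised Graph Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Scalable graph neural networks (GNNs) such as GRAND+ are trained on the neighborhoods of a few labeled nodes and a sample of unlabeled ones. How little of the graph can training read and still generalize? We answer this question for the sparse contextual stochastic block model with $D$-dimensional features. Consider $L$ labels, $Q$ training queries and a receptive field of $k$ nodes. Up to factors $D^{o(1)}$, prediction better than chance is possible exactly when
$$\max\big\{L^{1-\theta}(Qk)^{\theta},\ Q\,k^{(2\theta-1)_+}\big\}\ \ge\ D,$$
where $\theta\in(0,1)$ is an explicit function of degree and homophily. The lower bound holds for every architecture and every adaptive training procedure. A linear classifier trained with pseudo-labels attains it. When training reads polynomially fewer than $D$ nodes, we also determine the limiting optimal accuracy. The main tool is a second-moment inequality that survives adaptive exploration.

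## 1 Introduction

Semi-supervised learning on a large graph consumes three resources: labels, training computation and propagation depth. GRAND+ [1] makes all three explicit. It precomputes propagation rows for the labeled nodes and for a sampled unlabeled subset, and it trains against pseudo-labels. Its experiments use about 20 labels per class and $10^4$ unlabeled nodes on graphs with up to $10^7$ nodes.

However, the analysis in [1] concerns the cost and error of computing one row. It does not say how many rows are needed, when unlabeled rows can replace labeled ones, or whether a better sampler could read far less. A lower bound is hard to obtain because a learner may use its current predictions to decide where to explore next.

We determine the exact polynomial tradeoff among the three resources in the standard generative model for node classification. The result has three components:

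- *Staged pseudo-labeling.* A constant number of linear updates on propagated features attains the optimal tradeoff.
- *An adaptive second-moment inequality.* The classical expansion over even subgraphs still controls the posterior under adaptive exploration. The price is a polylogarithmic factor in the strength of each observation and an arbitrarily small increase in the correlation along tree edges.
- *A matching lower bound.* The inequality limits what training can learn about the classifier. Information percolation then limits what any network of a given depth can do with that knowledge.

As a consequence, up to an explicit polynomial number of labels, extra labels do not reduce the exponent of the training cost at all. Unlabeled nodes replace them at no loss.

## 2 Semi-Supervised Learning under a Query Budget

### 2.1 Problem

Fix $d>1$, $\lambda\in(-1,1)$ and $\mu>0$ with $d\lambda^2>1$. Draw $u\in\{\pm1\}^D$ and labels $y_1,\dots,y_n\in\{\pm1\}$ independently and uniformly. Join each pair $v,w$ independently with probability $d(1+\lambda y_vy_w)/n$. Node $v$ has features
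$$X_v=\sqrt{\mu/D}\;y_vu+g_v,$$
where the $g_v$ are independent standard Gaussian vectors. This is the contextual stochastic block model (CSBM) [2], with a sign prior on $u$.

A *learner* knows the parameters but not $u$. It receives the labels of nodes $1,\dots,L$ and makes at most $Q$ adaptive queries. A query names any node and returns its features and neighbor list. Computation and memory are unrestricted.

The learner is tested on a fresh graph drawn with the same $u$. It sees the $N$-hop neighborhood of a node $o$, including all features and induced edges, and guesses $y_o$. Its *accuracy* is the probability of a correct guess. We call $k=d^N$ the size of the receptive field.

We let $D\to\infty$ and $L\to\infty$, with
$$L=D^{a+o(1)},\quad k=D^{b+o(1)},\quad Q=D^{q+o(1)},\quad n=D^{\nu+o(1)},$$
where $a\ge0$, $b>0$, $\nu\ge1$ and $\max(a,b)<q<\nu$. Thus training is sublinear in the graph size but can afford to read the labeled nodes and one receptive field. The proportional regime $n\asymp D$ is included, and $L$ may grow arbitrarily slowly.

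### 2.2 Related Work

**Contextual block models.** Deshpande et al. [2] and Lu and Sen [3] determine recovery thresholds when the whole graph is observed. Duranthon and Zdeborová [4] study optimal semi-supervised inference, and Baranwal [5] studies the value of depth. These works do not charge for reading the training graph.

**Self-training.** Wei et al. [6] and Frei et al. [7] prove guarantees for pseudo-labeling on independent samples. In our setting the learner also chooses how its samples are correlated.

**Sublinear clustering.** The closest earlier lower bound is due to Chiplunkar et al. [8]. They use Fourier analysis on the explored subgraph to show that testing cluster structure needs $n^{1/2+\Omega(\varepsilon)}$ queries at noise level $\varepsilon$. Clustering oracles [9, 10] trade preprocessing against query time, with unspecified constants in the exponent. Basu et al. [11] study exact recovery from noisy neighborhood queries. These works involve no feature learning. To our knowledge, no matching tradeoff among labels, training queries and depth was known.

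**Techniques.** Our algorithm combines the Kesten–Stigum level sum [12] with the noisy power method [13]. Our lower bound uses information percolation [14, 15] and Bonami's two-point inequality [16]. Its treatment of adaptivity is related to Fourier growth bounds for decision trees [17], particularly the martingale approach of Girish, Tal and Wu [18].

## 3 The Label–Cost–Depth Law

### 3.1 Overview

Define
$$\theta=\frac{\log(d\lambda^2)}{\log d},\qquad \mathcal E=\max\big\{(1-\theta)a+\theta(q+b),\ \ q+(2\theta-1)_+\,b\big\}.$$
Summing features over a sphere of $k$ nodes multiplies the signal-to-noise ratio by about $k^\theta$. The two terms of $\mathcal E$ correspond to two ways of spending the training budget.

- *Deepen the labeled neighborhoods.* Spending $Q/L$ queries on each labeled node yields the equivalent of $L(Q/L)^\theta$ labeled examples. Propagation at test time contributes a further factor $k^\theta$.
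- *Train on unlabeled neighborhoods.* A round of pseudo-labeling on $Q/k$ neighborhoods multiplies a weak classifier's signal-to-noise ratio by about $(Q/k)k^{2\theta}/D$. When $\theta<1/2$, shallow neighborhoods are better.

No other strategy improves on the better of these two.

**Theorem 1.** *In the setting of Section 2.1:*

*(i) If $\mathcal E<1$, every learner has accuracy $1/2+o(1)$.*

*(ii) If $\mathcal E>1$, Algorithm 1 has accuracy at least $1-1/(2d\lambda^2)-o(1)$.*

To describe the optimal accuracy, take a Poisson$(d)$ Galton–Watson tree with a uniform root label. Let each child copy its parent's label with probability $(1+\lambda)/2$. Let $p^*$ be the limit, as $r\to\infty$, of the best probability of guessing the root label from the tree and the labels at depth $r$.

**Theorem 2.** *If $\mathcal E>1$ and $q<1$, the optimal accuracy converges to $p^*$.*

Both proofs are in Appendix A.

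### 3.2 Staged Pseudo-Labeling

Let $\kappa=(1-1/(d\lambda^2))^{-1}$, and let clip denote projection onto $[-1,1]$.

> **Algorithm 1: Staged pseudo-labeling**
>
> **Input:** training depth $h$; test depth $h'\le N$; disjoint root sets, consisting of labeled sets $L_0,L_1$ and unlabeled batches $U_1,\dots,U_J$ of size $R$.
>
> 1. Mark all roots as used. From each root $s$ in turn, run breadth-first search to depth $h$ through unused nodes, marking them as used. With $F_s$ the last level, set $\bar X_s=\mu^{-1/2}(d\lambda)^{-h}\sum_{v\in F_s}X_v$.
> 2. Set $w_0=\operatorname{avg}_{s\in L_0}y_s\bar X_s$.
> 3. For $j=1,\dots,J$, form the pseudo-labels $\hat y_s=w_{j-1}\cdot\bar X_s$ and set $w_j=\operatorname{avg}_{s\in U_j}\hat y_s\bar X_s$.
> 4. Set $\hat\alpha=\operatorname{avg}_{s\in L_1}y_s\,(w_J\cdot\bar X_s)$, or $\hat\alpha=1$ if $J=0$.
> 5. At the test node, compute $\bar X_o$ at depth $h'$. Output a random sign with mean $\operatorname{clip}\big(2\,w_J\cdot\bar X_o/(\kappa\hat\alpha)\big)$.

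The algorithm guesses if it exhausts its budget. The inputs are specified in Appendix A.2.

### 3.3 The Limits of Adaptive Training

We represent exploration as a growing forest with noisy measurements of products of hidden signs. For a fixed forest, the second moment of the likelihood ratio is a sum over even subgraphs. This identity fails when the forest depends on earlier measurements.

We instead follow a high moment of the ratio between each squared, unnormalized posterior correlation and its subgraph sum. Summing over all possible parents of the next node barely affects such a moment. This bounds the overlap of two posterior samples. Information percolation then reduces the test neighborhood to a cluster of about $k^\theta$ nodes with a common label, and the overlap is too small to reveal that label.

### 3.4 Model Analysis

**Complexity.** Algorithm 1 uses a constant number of stages and trains in time $O(QD)$ with high probability. The trained model is one vector in $\mathbb R^D$.

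**Comparison with GRAND+.** The lower bound applies to GRAND+ with propagation order $N$, for any mixed-order weights, sparsification, augmentation and confidence threshold. Here $Q$ counts the nodes read in preprocessing and training. The upper bound shows that GRAND+'s overall design is optimal in this model: propagate around a sample of roots, then train on pseudo-labels. We do not claim that its particular loss and optimizer attain the bound.

## 4 Parameter Analysis

The condition $\mathcal E>1$ is equivalent to $q>q^*$, where
$$q^*=\min\Big\{1-(2\theta-1)_+b,\ \ \frac{1-(1-\theta)a}{\theta}-b\Big\}.$$

**Graph size.** The threshold does not depend on $\nu$. In particular, the cycles that exploration finds when $Q\gg\sqrt n$ do not improve the exponent.

**Number of labels.** The cost $q^*$ is constant in $a$ up to
$$a_c=1-\theta b\min\{2,\,1/(1-\theta)\},$$
and it decreases linearly afterwards.

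**Unlabeled nodes.** A supervised learner that reads only the $N$-hop neighborhoods of labeled nodes makes about $Lk$ queries. By Theorem 1(i), it fails whenever $a+\max(1,2\theta)\,b<1$. With unlabeled batches and $q>1-(2\theta-1)_+b$, any $L\to\infty$ suffices.

**Example.** Let $d=16$, $\lambda^2=1/2$ and $k=D^{0.4}$, so that $\theta=3/4$. The supervised learner above needs $D^{0.4}$ labels and then reads $D^{0.8}$ nodes. Pseudo-labeling has the same cost exponent with $\log D$ labels. No learner with at most $D^{0.4}$ labels has a smaller exponent.

## 5 Conclusion

We have determined the tradeoff among labels, training cost and depth in the two-class sparse CSBM, for all adaptive learners. The results identify exponents and leave the boundary $\mathcal E=1$ open. Other open cases are more than two classes, adaptive exploration at test time, and test neighborhoods that overlap the training data.

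## A Appendix: Theorem Proofs

### A.1 Conventions

Positive constants $c,C$ depend only on the fixed parameters and exponents. "Whp" means with probability tending to one. We write $X\lesssim x$ if $X\le xD^{o(1)}$ whp. Put $\beta=\log^5D$.

**Lemma 1.** *Let $f_0=1$ and $d'\ge d$. Suppose that $\mathbb E[e^{xf_{j+1}}\mid\text{past}]\le\exp(d'(e^x-1)f_j)$ for all $x\ge0$. Then $\mathbb P(f_j>\beta d'^j)\le e^{1-c\beta}$.*

*Proof.* For $x\le1$ we have $d'(e^x-1)\le d'x(1+x)$. Start at $x=c\,d'^{-j}$ with $c$ small. By induction, the $i$-th iterate is at most $2c\,d'^{\,i-j}$ for $i\le j$. Hence $\mathbb E\exp(cf_j/d'^j)\le e$, and Markov's inequality finishes the proof. ∎

### A.2 Proof of Theorem 1(ii)

Let $W_s=(d\lambda)^{-h}\sum_{v\in F_s}y_v$.

**Lemma 2.** *Run Step 1 from $r$ roots, where $rd^h\le nD^{-c}$. It uses $O_P(rd^h)$ nodes. Whp, for every root, $|F_s|\le2\beta d^h$ and $W_s=y_s+M_s+e_s$. Here the $M_s$ are centered and pairwise orthogonal given the labels, $\mathbb EM_s^2\le\kappa-1+o(1)$, and $\mathbb Ee_s^2=o(1)$.*

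*Proof.* Condition on the labels and put $\eta=D^{-c/3}$. Call a state *regular* if at most $\eta n$ nodes are used and the sum of the unused labels has absolute value at most $\eta n|\lambda|^h$.

Consider a level with $f$ nodes and label sum $g$. Unused nodes with label $\pm1$ join the next level independently, with probability
$$p_\pm=1-(AB)^{f/2}(A/B)^{\pm g/2},\qquad A=1-\tfrac{d(1+\lambda)}n,\quad B=1-\tfrac{d(1-\lambda)}n.$$
We have $p_\pm\le d(f\pm\lambda g)/n$. In a regular state, $p_+-p_-=(1+O(\eta))\,2d\lambda g/n$. So the next level satisfies
$$\mathbb Ef'\le(1+\eta)df,\qquad \operatorname{Var}f',\ \operatorname{Var}g'\le\mathbb Ef',\qquad \mathbb Eg'=d\lambda g+O(\eta|g|+\eta|\lambda|^hf).$$
If regularity ever fails, continue with the two-type Poisson branching process, which obeys the same estimates.

It follows that $f_j/d^j$ is bounded in $L^2$. The $j$-th increment of $g_j/(d\lambda)^j$ is a martingale difference of variance at most $(1+o(1))(d\lambda^2)^{-j}$, plus a drift of size
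$$O(\eta)\big(|g_{j-1}|/|d\lambda|^{j-1}+f_{j-1}/d^{j-1}\big).$$
Since $\eta h\to0$, induction shows that $g_j/(d\lambda)^j$ is bounded in $L^2$. Let $M_s$ be the sum of the martingale differences and $e_s$ the sum of the drifts.

Summed over all levels and trees, $\sum f_j=O_P(rd^h)$ and $\sum|g_j|=O_P(rd^h|\lambda|^h)$. The sum of all $n$ labels is $O_P(\sqrt n)$, and $n\lambda^{2h}\ge nd^{-h}\ge D^c$. Hence regularity holds throughout whp. Lemma 1 gives the bound on $|F_s|$. ∎

Put $\hat u=u/\sqrt D$. The sets $F_s$ are disjoint and are chosen without looking at features. Therefore
$$\bar X_s=W_s\hat u+\sigma_sG_s,\qquad \sigma_s^2\le\sigma^2:=2\beta\mu^{-1}d^{-\theta h}\ \text{ whp},$$
with independent standard Gaussian vectors $G_s$. Let $V_s=\hat u\cdot\bar X_s$. Both choices of inputs below have $\sigma\to0$. Over any root set of growing size, Lemma 2 then gives $\operatorname{avg}y_sV_s\to1$ in probability, and so
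$$1-o_P(1)\le\operatorname{avg}V_s^2=O_P(1).$$
Write $w_j=\alpha_j\hat u+z_j$ with $z_j\perp\hat u$. Then $\alpha_0\to1$ and $\|z_0\|=O_P(\sigma\sqrt{D/|L_0|})$.

**First term of $\mathcal E$.** Choose $q'\in(a,q)$ with $(1-\theta)a+\theta(q'+b)>1$. Take $J=0$, $|L_0|=L$, $d^h\asymp D^{q'-a}$ and $h'=N$. Then
$$\|z_0\|^2k^{-\theta}\lesssim D^{1-(1-\theta)a-\theta(q'+b)},$$
which is polynomially small. So the test score $w_0\cdot\bar X_o$ equals $W_o+o_P(1)$.

**Second term of $\mathcal E$.** Choose $0<b'<b$ and $b'<q'<q$ with $q'+(2\theta-1)b'>1$. Take $d^h\asymp D^{b'}$, $h'=h$, $R\asymp D^{q'-b'}$ and $|L_0|=|L_1|=\min(\lfloor L/2\rfloor,R)$. Then
$$\delta:=\sigma^2\big(1+\sqrt{D/R}\big)\le D^{-c}.$$
Let $\tau_j=\sigma\|z_j\|/\alpha_j$, so that $\tau_0=O_P(\delta\sqrt R)$.

In stage $j+1$ we have $\hat y_s=\alpha_jV_s+\sigma_s\,z_j\cdot G_s$. The root mean square of these pseudo-labels is $O_P(\alpha_j(1+\tau_j))$. Since $z_j\cdot G_s$ is independent of $V_s$,
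$$\alpha_{j+1}=\alpha_j\big(\operatorname{avg}V_s^2+O_P(\tau_j/\sqrt R)\big).$$
By Cauchy–Schwarz, the component of $z_{j+1}$ along $z_j$ is $O_P(\sigma\alpha_j(1+\tau_j))$. The remaining components of $G_s$ are independent of $\hat y_s$, so they contribute norm $O_P(\sigma\sqrt{D/R}\,\alpha_j(1+\tau_j))$.

By induction, $\alpha_j\ge1-o_P(1)$ and $\tau_{j+1}=O_P(\delta(1+\tau_j))$. Thus $\tau_J\to0$ for a large constant $J$. It follows that $\hat\alpha/\alpha_J\to1$, and the normalized test score is again $W_o+o_P(1)$.

In both cases training makes $o(Q)$ queries whp. Using $|x-\operatorname{clip}(x)|\le x^2/4$ and Lemma 2,
$$\mathbb E\big[y_o\operatorname{clip}(2W_o/\kappa)\big]\ge 2/\kappa-\kappa/\kappa^2-o(1)=1/\kappa-o(1).$$
The accuracy is therefore at least $(1+1/\kappa)/2-o(1)=1-1/(2d\lambda^2)-o(1)$. ∎

### A.3 Reduction to a Forest

A *forest experiment* has hidden signs $y_j$, called spins. There is one for each of $t$ nodes, and one for each feature coordinate $i$, namely $u_i$. Nodes are created one at a time. A root gets a uniform spin. A child copies its parent's spin with probability $(1+\lambda)/2$.

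*Measuring* a pair $e=\{j,j'\}$ returns a number $\xi_e\in[-1,1]$. Its magnitude is independent of the spins and the past, and its sign has conditional mean $|\xi_e|y_jy_{j'}$. A newly created node $v$ is measured as follows.

- Against each coordinate $i$, with $\xi=\tanh(\sqrt{\mu/D}\,X_{vi})$. This is equivalent to observing $X_v$.
- Against each earlier node $w$, with $|\xi|=|\lambda|$ with probability $2d/n$ and $\xi=0$ otherwise.

A node pair with $\xi\ne0$ is a *chord*. A chord with $\lambda\xi>0$ is a *link*. Thus a pair is a link with probability exactly $d(1+\lambda y_vy_w)/n$.

**Lemma 3.** *Up to total variation error $o(1)$, the learner's view, jointly with $y_o$, can be simulated from a forest experiment with $t=3\lceil Q\log^2D\rceil$ nodes and the following properties.*

1. *It begins with a depth-$N$ Poisson Galton–Watson tree $\mathcal T$ rooted at $o$, of mean offspring at most $d$, and with $L$ roots whose spins are revealed.*
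2. *Later choices never extend $\mathcal T$ and ignore all measurements touching it.*
3. *Whp every node has at most $\beta d^h$ descendants at depth $h$, for every $h$.*

*Proof.* Unseen nodes are exchangeable. So when the learner requests one, we may supply the unseen node of least index and assign visible names at random. Whp fewer than $t_0=t/3$ nodes are ever seen. Such requests then stay within the first $t_0$ nodes, which we call the pool.

Replace the other $n-t_0$ nodes by a Poisson number with that mean. Given everything exposed, including labels, the number of unseen non-pool nodes is Poisson with mean $(1-o(1))n$. The conditional probability that there are $n$ nodes in total is therefore at most $(1+o(1))(2\pi n)^{-1/2}$. The unconditional probability is asymptotic to the same quantity. So the original exploration has density at most $1+o(1)$ with respect to the Poissonized one, which gives total variation error $o(1)$.

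Create the pool as roots. When $v$ is first queried, create a Poisson$(d(1-t_0/n))$ number of children. Keep a child exactly when it has no link to a previously queried node. By Poisson thinning, the kept children have the law of the new non-pool neighbors of $v$. Edges from $v$ to the other unqueried pool or kept nodes are given by links, which have not been inspected before. Discarded children remain in the forest but are not shown to the learner.

Simulate breadth-first search in the test graph in the same way, with pool $\{o\}$. This uses only $\mathcal T$, which can be created in advance. Whp at most $t$ nodes are needed. Stop if this cap is reached, and otherwise pad with roots. Each new node has a fresh potential subtree, so property 3 follows from Lemma 1 and a union bound. ∎

### A.4 The Adaptive Second Moment

In Sections A.4–A.6, assume $\mathcal E<1$. Choose $\vartheta\in(\theta,1)$ so that $\mathcal E<1$ still holds with $\vartheta$ in place of $\theta$. Fix $\rho_0$ with $\lambda^2<\rho_0<\rho:=d^{\vartheta-1}$, and put
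$$I=L^{1-\vartheta}t^{\vartheta},\qquad K=\frac tk+\frac{I^2}D,\qquad \varepsilon=\sqrt{K/D},\qquad m=\lceil\log^2D\rceil.$$
Then
$$t\,k^{(2\vartheta-1)_+}\le D^{1-c},\qquad Kk^{2\theta}\le D^{1-c}.\tag{1}$$

In the *percolated experiment*, each edge of $\mathcal T$ is independently open with probability $\lambda^2$, and the open edges are revealed. Spins on $\mathcal T$ are constant on open clusters, and independent and uniform across clusters. Everything else is unchanged.

Let $\mathcal C$ be the cluster of $o$. Let $\mathcal D$ be all data except the measurements touching $\mathcal C$. Write $\langle\cdot\rangle$ for the posterior mean given $\mathcal D$, and $y_A=\prod_{j\in A}y_j$.

Form a weighted multigraph on the spins outside $\mathcal C$ and one extra vertex $*$ with $y_*=1$:

| Edge | Weight |
|---|---|
| open edge of $\mathcal T$ | $1$ |
| forest edge outside $\mathcal T$ | $\rho_0$ |
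| measured pair $e$ | $4m\xi_e^2$ |
| $\{j,*\}$, for each spin $j$ | $4m\varepsilon$ |

Call $*$ and the labeled roots *fixed*. The weight of an edge set is the product of its edge weights. Let $B$ be the total weight of the edge sets that have even degree at every non-fixed vertex.

**Lemma 4.** *For every adaptive strategy, $\sum_A\varepsilon^{|A|}\langle y_A\rangle^2=O_P(B)$, where $A$ ranges over sets of spins outside $\mathcal C$.*

*Proof.* Condition on $\mathcal T$, its open edges and the revealed labels. Number the remaining nodes in order of creation. The schedule of measured pairs is then deterministic, and only the choice of parents is adaptive.

Let $\mathbb P_0$ run the same strategy with uniform measurement signs. At any stage, define
$$Z(A)=\mathbb E_y\Big[y_A\prod_{e\text{ measured}}(1+\xi_ey_e)\Big],$$
where $\mathbb E_y$ is the spin prior on the current forest. The true law of the data has density $Z(\varnothing)$ with respect to $\mathbb P_0$. The posterior mean of $y_A$ is $Z(A)/Z(\varnothing)$.

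Let $B(A)$ be the total weight of the current edge sets whose odd-degree vertices agree with $A$ outside the fixed vertices. Put $\Phi(A)=(Z(A)^2/B(A))^m$, with $0/0=0$. Start with $\mathcal T\setminus\mathcal C$, the fixed vertices and the coordinates, before any measurement. At this stage $Z(A)^2=B(A)\in\{0,1\}$. We track $\phi=\max_A\mathbb E_0\Phi(A)$.

*Measuring $e$.* With $A'=A\triangle e$, the updates are
$$Z(A)\leftarrow Z(A)+\xi_eZ(A'),\qquad B(A)\leftarrow B(A)+4m\xi_e^2B(A').$$
The binomial theorem gives $\frac12[(x+z)^{2m}+(x-z)^{2m}]\le(x^2+2mz^2)^m$. Averaged over the sign of $\xi_e$, the new $\Phi(A)$ is therefore at most
$$\left(\frac{Z(A)^2+2m\xi_e^2Z(A')^2}{B(A)+4m\xi_e^2B(A')}\right)^m\le\Phi(A)+2^{-m}\Phi(A').$$
So $\phi$ grows by a factor of at most $1+2^{-m}$.

*Creating $v$.* Sets not containing $v$ are unaffected. If $v\in A$ is a root, then $Z(A)=B(A)=0$. If $v\in A$ has parent $w$, then
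$$\Phi(A)=(\lambda^2/\rho_0)^m\,\Phi(A\triangle\{v,w\})\le(\lambda^2/\rho_0)^m\sum_{w'<v}\Phi(A\triangle\{v,w'\}).$$
Since $t(\lambda^2/\rho_0)^m\le1$, this step does not increase $\phi$.

Finally, append a measurement of magnitude $\sqrt\varepsilon$ on each pair $\{j,*\}$. There are $O(D^2)$ steps in all, so $\phi\le2$ at the end. The final $B(\varnothing)$ is $B$. Averaged over the appended signs, the final $Z(\varnothing)^2$ equals $\sum_A\varepsilon^{|A|}Z(A)^2$, where $Z$ is now computed from $\mathcal D$ alone. Changing measure and applying Jensen's inequality,
$$\mathbb E\Big[\Big(\frac{\sum_A\varepsilon^{|A|}\langle y_A\rangle^2}{B}\Big)^{1/2}\Big]=\mathbb E_0\Big[\Big(\frac{\sum_A\varepsilon^{|A|}Z(A)^2}{B}\Big)^{1/2}\Big]\le\sqrt2.\qquad∎$$

### A.5 Counting Even Subgraphs

Restore $\mathcal C$ with its incident edges, and give every forest edge weight $\rho_0$. Call the resulting even-subgraph sum $\bar B$. The percolation is independent of the forest shape and the measurement magnitudes. Averaging over it and using $\lambda^2<\rho_0$ gives $B=O_P(\bar B)$.

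**Lemma 5.** $\log\bar B\lesssim K$.

*Proof.* Whp, property 3 of Lemma 3 holds and each node has at most $\beta$ chords. Also whp, chords have weight at most $\beta$, node–coordinate edges at most $\beta/D$, and edges at $*$ at most $\beta\varepsilon$.

We use the following *compensation principle*. Suppose that $h_e\ge0$ is determined before the node pair $e$ is measured, and that $\sum_eh_e\lesssim x$. Then $\sum_{e\text{ chord}}h_e\lesssim x/D$. To prove it, stop before the first sum exceeds its bound and apply Markov's inequality.

In Steps 1–4, paths are self-avoiding and use only forest edges and chords. Deleting the chords splits a path into forest *segments*.

**Step 1: Chords are far apart.** Call a segment *long* if its length exceeds $\sqrt{\log D}$. Let $N_j$ count the oriented paths with $j$ chords and no long segment. Only $D^{o(1)}$ short segments start at any node. So $N_0\lesssim t$, and for $j\ge1$ it suffices to count paths that begin and end with chords.

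Charge such a path to its most recently drawn chord. Compensation and induction give $N_j\lesssim t(t/D)^j$ for each fixed $j$, since the total potential charge is at most $\sum_{i+i'=j-1}N_iN_{i'}$. By (1), $N_C=0$ whp for some constant $C$.

Hence a path with $j$ chords has at least $j/C-1$ long segments. If it has $l$ forest edges, its weight is at most
$$\beta^j\rho^{\,l}\zeta^{\,j/C-1},\qquad \zeta=(\rho_0/\rho)^{\sqrt{\log D}}.\tag{2}$$
Note that $\zeta^{-1}=D^{o(1)}$, while $\zeta^{1/C}$ decays faster than any power of $\log D$.

**Step 2: A matrix bound on paths.** Let $k'=k$ if $\vartheta>1/2$, and $k'=t$ otherwise. Put $c_h=\min\{\beta d^h,\,k'(h+1)^2\}$. Define $H(v,w)=\rho^h$ if $v$ is among the first $c_h$ depth-$h$ descendants of $w$ to be created, and $H(v,w)=0$ otherwise. The row $H_v$ is determined when $v$ is created, and $\|H_v\|_2=O(1)$.

The depth-$h$ part of $H$ has at most one entry per row and $c_h$ entries per column. So its operator norm on $\ell_r$ is at most $\rho^hc_h^{1/r}$. With $p=1/(1-\vartheta)$, summing over $h$ gives
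$$\|H\|_{r\to r}\le\operatorname{polylog}D\quad(r\ge p),\qquad \|H^\top\mathbf 1\|_2^2\le\chi:=t\Big(\sum_h\rho^h\sqrt{c_h}\Big)^2.\tag{3}$$
Here $\chi\le tk^{(2\vartheta-1)_+}\operatorname{polylog}D\le D^{1-c}$.

Let $\Gamma$ be the adjacency matrix of the chords, $\Delta$ its degree matrix, and $\Psi=H^\top\Gamma H$. The number of chords meeting the depth-$h$ support of a given column of $H$ is dominated by a binomial variable with at most $c_ht$ trials and success probability $2d/n$. Whp, the degree sum over each such support is therefore at most $\beta(1+c_ht/n)$. Thus
$$\|\Psi\|_{2\to2}\le\|\Delta^{1/2}H\|_{2\to2}^2\le\beta\Big(\sum_h\rho^h\sqrt{1+c_ht/n}\Big)^2=O\big(\beta(1+\chi/n)\big)=O(\beta).$$
If $\vartheta\le1/2$, the conjugate exponent of $p$ is at least $p$. In that case (3) also gives $\|\Psi\|_{p\to p}\le\operatorname{polylog}D$.

Call a segment *admissible* if $H(v,w)\neq0$ for both of its ends $v$, where $w$ is its top node. Call a path admissible if all its segments are. Let $M(v,v')$ be the total weight of admissible paths from $v$ to $v'$. By (2), entrywise,
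$$M\le H\mathcal RH^\top,\qquad \mathcal R=\zeta^{-1}\sum_{j\ge0}(\beta\zeta^{1/C}\Psi)^j.\tag{4}$$
We have $\|\mathcal R\|_{2\to2}\lesssim1$, and also $\|\mathcal R\|_{p\to p}\lesssim1$ when $\vartheta\le1/2$. In particular, $\mathbf 1^\top M\mathbf 1\lesssim\chi$.

**Step 3: Paths from labeled roots.** Let $\mathbf l$ be the indicator vector of the labeled roots, and put $x=H\mathbf l$. Then $H^\top\mathbf l=\mathbf l$, $0\le x\le1$ and $\|x\|_p\le L^{1-\vartheta}\operatorname{polylog}D$. Hölder's inequality gives $\|x\|_1\lesssim I\le\sqrt{KD}$. We claim that
$$\mathbf 1^\top M\mathbf l\lesssim\sqrt{KD}.\tag{5}$$
If $\vartheta\le1/2$, the left side is at most $t^\vartheta\|H\mathcal R\mathbf l\|_p\lesssim I$.

If $\vartheta>1/2$, then $p>2$, so $\|x\|_2\le It^{-1/2}\operatorname{polylog}D$. Write
$$\Psi\mathbf l=\sum_{\{v,w\}}\Gamma_{vw}\,(x_wH_v+x_vH_w).$$
Each coefficient vector is known before $\Gamma_{vw}$ is drawn. The sum of the conditional means has norm at most $(2d/n)\|x\|_1\sqrt\chi$. The martingale part has expected squared norm $O(t\,\mathbb E\|x\|_2^2/n)$. Therefore
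$$\|\Psi\mathbf l\|_2^2\lesssim I^2/D\le K.\tag{6}$$
The claim (5) now follows from
$$\mathcal R\mathbf l=\zeta^{-1}\mathbf l+\beta\zeta^{1/C}\,\mathcal R\Psi\mathbf l.\tag{7}$$

Every cycle, and every path between distinct labeled roots, contains a chord. Charge each admissible one to its most recent chord. By compensation, their total weight is
$$\lesssim(\chi+KD)/D\lesssim K.\tag{8}$$

**Step 4: Separators.** Call a node *heavy* if, for some $h$, it has more than $k'(h+1)^2$ descendants at depth $h$. If $\vartheta\le1/2$, there are no heavy nodes. Otherwise there are at most $\sum_ht/(k(h+1)^2)\le2t/k$.

Let $S$ be the closure of the heavy nodes under lowest common ancestors. Then $|S|\le4K$, and each component of the forest minus $S$ is joined to $S$ by at most two forest edges. Paths avoiding $S$ are admissible. For these paths, (4) holds with the outer factors $H$ replaced by $H'$, the restriction of $H$ to pairs in a common component.

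Suppose $S\ne\varnothing$, so that (6) applies. For $v\notin S$, let $z(v)$ be the total weight of forest edges and chords from $v$ to $S$. Then
$$\|z\|_1\lesssim K,\qquad\|H'^\top z\|_2^2\lesssim K.$$
For the forest edges, the second bound holds because rows in different components are orthogonal and each component contributes at most two rows. The contribution of the chords is entrywise at most $\beta\Psi\mathbf 1_S$.

Consider paths that start in $S$ and have no interior node in $S$, and delete their end edges at $S$. By (3), (4), (6) and (7), their total weights are as follows.

- Those ending anywhere outside $S$ weigh $\lesssim\sqrt{K\chi}\le\sqrt{KD}$.
- Those ending in $S$, including closed paths and single edges, weigh $\lesssim K$.
- Those ending at a labeled root outside $S$ weigh $\lesssim z^\top x+\|H'^\top z\|_2\|\Psi\mathbf l\|_2\lesssim K$.

**Step 5: Adding the coordinates and $*$.** Let $\Lambda$ consist of $S$ and the labeled roots, and call the vertices of $\Lambda\cup\{*\}$ *terminals*. Every edge set counted by $\bar B$ splits into edge-disjoint pieces of two kinds: cycles avoiding the terminals, and paths, possibly closed, that meet the terminals exactly at their ends. Hence $\log\bar B$ is at most the total weight of all such pieces.

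Pieces that use only forest edges and chords contribute $\lesssim K$, by (8) and Step 4. Pieces that use $*$ but no coordinate contribute $\lesssim\varepsilon\sqrt{KD}+\varepsilon^2\chi\lesssim K$.

Cut each remaining piece at its coordinates. A portion from a terminal to a given coordinate has total weight
$$\lesssim\varepsilon+(\sqrt{KD}+\varepsilon\chi)/D\lesssim\varepsilon.$$
A portion from one coordinate to the next, summed over the next, has total weight at most $D(\beta/D)^2\,\mathbf 1^\top M\mathbf 1=o(1)$. Summing the geometric series, these cycles contribute $o(1)$ and these paths contribute $\lesssim D\varepsilon^2=K$. ∎

### A.6 Proof of Theorem 1(i)

We use the following comparison [14, 15]. Let $V$ be jointly distributed with a finite vector of signs. Observe each sign through independent symmetric noise of correlation $\lambda$. The mutual information with $V$ is at most that obtained by independently revealing each sign with probability $\lambda^2$.

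Give the nodes of $\mathcal T$ independent uniform spins $x_v$, and perform all measurements on these spins. For each edge of $\mathcal T$, also observe $x_vx_w$ through noise of correlation $\lambda$. Let $s_v$ be the product of these edge observations along the path from $o$ to $v$. The spins $s_vx_v$ have the original broadcast law and root spin $x_o$. Multiplying the measurements by the known signs $s_v$ therefore reproduces the experiment of Lemma 3.

The edge noise is independent of all other data. So the comparison applies conditionally on those data, with $V=x_o$. After a further known change of signs, the erasure version is the percolated experiment. It suffices to show that, in that experiment, the posterior of $y_o$ tends to uniform in probability.

There $\mathbb E|\mathcal C|\le\sum_{j\le N}(d\lambda^2)^j=O(k^\theta)$. The spin $y_o$ is independent of $\mathcal D$ and of all spins outside $\mathcal C$. Measurements inside $\mathcal C$ carry no information. Let $P_\pm$ be the law of the measurements between $\mathcal C$ and the outside, given $\mathcal D$ and $y_o=\pm1$. Let $P_0$ be their law with uniform signs.

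For an outside spin $j$, let $\omega_j$ be the mean of $\xi^2$ in one measurement against $j$. Then $\omega_j\le\omega:=2\mu/D+2d/n=D^{-1+o(1)}$. For two independent posterior samples $y,y'$, put $T=\sum_j\omega_jy_jy_j'$. Then
$$\int\frac{dP_\pm^2}{dP_0}=\Big\langle\prod_j(1+\omega_jy_jy'_j)^{|\mathcal C|}\Big\rangle\le\big\langle e^{|\mathcal C|T}\big\rangle.$$

Set $r=\varepsilon/\omega$. The identity $e^{xs}=\cosh x\,(1+s\tanh x)$ for $s=\pm1$ gives
$$\langle e^{rT}\rangle\le e^{(t+D)\varepsilon^2/2}\sum_A\varepsilon^{|A|}\langle y_A\rangle^2.$$
By Lemmas 4 and 5, $\log\langle e^{rT}\rangle\lesssim K$. By (1), $|\mathcal C|\le r$ whp. Jensen's inequality and (1) now give
$$\log\big\langle e^{|\mathcal C|T}\big\rangle\le\frac{|\mathcal C|}{r}\log\langle e^{rT}\rangle\lesssim k^\theta\sqrt{K/D}\le D^{-c/2}.$$
So $P_+$ and $P_-$ are both within $o_P(1)$ of $P_0$ in total variation. The mutual information between $y_o$ and the data tends to zero, and every learner has accuracy $1/2+o(1)$. ∎

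### A.7 Proof of Theorem 2

*Upper bound.* Fix $r$. In the experiment of Lemma 3, reveal every node spin except those of the $O_P(1)$ nodes of $\mathcal T$ at depth less than $r$. Whp no chord touches these hidden nodes.

Set their features aside. The posterior of $u$ given the remaining data is a product measure with $\mathbb E\langle u_i\rangle^2=O(t/D)=o(1)$. So two posterior samples satisfy $u\cdot u'/D\to0$ in probability. For every assignment of the hidden spins, the $\chi^2$-divergence of their features from pure noise is $\langle\exp(O_P(1)\,u\cdot u'/D)\rangle-1=o_P(1)$.

The accuracy is therefore at most that of tree reconstruction from depth $r$, plus $o(1)$. Let $r\to\infty$.

*Lower bound.* Yu and Polyanskiy [19] prove that $p^*$ is unchanged if the depth-$r$ labels are observed through any fixed binary symmetric channel of nonzero correlation.

Fix $r$ and mark the $r$-ball of $o$ as used. Apply Step 5 of Algorithm 1 to each depth-$r$ node, with disjoint searches of depth $h'-r$. By Section A.2, each normalized score is $W_s+o_P(1)$. By the proof of Lemma 2, $W_s$ differs from its value after $r'$ levels by $O((d\lambda^2)^{-r'/2})+o(1)$ in $L^2$.

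Balls of fixed radius converge to the Poisson broadcast tree. Hence the predicted signs converge jointly to independent observations of the depth-$r$ labels through a symmetric channel of correlation at least $1/\kappa$. Apply the optimal tree estimator to these observations, and let $r\to\infty$ slowly. ∎
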